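\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{A dimension formula for information storage in partially observed Langevin processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information stored by a continuous signal typically diverges as the sampling step $h$ is reduced. We determine this divergence, to leading order, for exact samples of a smooth function of the configuration of a hidden stationary Langevin system. The equation of motion may be non-linear and of any order $p$ in time. We assume smooth coefficients, a bounded and uniformly non-degenerate noise amplitude which has bounded derivatives and depends on the configuration alone, a second moment condition, and a constant rank condition which always holds for analytic models. The excess entropy is then $[\frac{p^2}{2}\sum_k \bar d_k(2p)^{-k}+o(1)]\ln(1/h)$, where $\bar d_k$ is the mean number of independent quantities that first appear when the noise covariance of the signal is iterated $k$ times. We obtain the corresponding law for every history length of at least $p$ samples, and for local values as well as averages. For generic noise amplitudes and scalar observables the $\bar d_k$ are $1,1,2,7,56,\ldots$ until the hidden dimension is exhausted, so that the storage of one signal reveals that dimension. In this class of systems the active memory utilisation of Spinney and Lizier can have a finite rate, for a non-trivial signal, only if $p=1$ and the noise covariance of the signal is a function of the signal itself.
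\end{abstract}
\maketitle

\section{Introduction}

Two quantities are commonly used to describe how much information a time series stores. The active information storage \cite{lizier12} measures what the past says about the next value. The excess entropy, or predictive information \cite{crutchfield03,bialek01}, measures what it says about the entire future. Both are routinely applied to finely sampled records of continuous signals, so their dependence on the sampling step $h$ is a basic question.

Spinney and Lizier \cite{spinney18}, following work on transfer entropy \cite{spinney17}, approached this question by splitting the active information storage in two. The \emph{instantaneous predictive capacity} is supplied by the latest sample and reflects the regularity of the paths. The \emph{active memory utilisation} is supplied by the earlier samples, and has a rate when certain path measures are absolutely continuous. In the resulting picture the instantaneous term carries the whole divergence, and subtracting it from the excess entropy leaves the elusive information \cite{james11}, a quantity of order one. The memory utilisation rate has since been estimated for spike trains \cite{mijatovic24}.

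The diffusions for which the divergence has been calculated are, however, rather special. Ref.~\cite{spinney18} treats linear observations of linear systems. Marzen and Crutchfield \cite{marzen14} treat gradient systems, and linear systems with degenerate noise, when the whole state is observed. They suggest that scaling with the sampling step might be used to infer a dimension. An experiment usually records a few non-linear functions of a non-linear system, often one with inertia or coloured noise. The record is then neither Markov nor Gaussian, and its entropies have no closed form.

Here we find the leading divergence for such records. We consider stationary Langevin equations of any order $p$, with smooth coefficients and non-degenerate noise whose amplitude depends only on the configuration. A smooth function of the configuration is sampled without measurement error. Under the boundedness, moment and rank hypotheses of Section~\ref{sec:model}, the excess entropy is
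\begin{align}
E_X=\left[\frac{p^2}{2}\sum_{k\geq0}\frac{\bar d_k}{(2p)^k}+o(1)\right]\ln\frac1h .
\label{eq:main}
\end{align}
The number $\bar d_0$ counts the independent observed quantities. The number $\bar d_1$ counts the further independent quantities in their noise covariance, $\bar d_2$ those in the noise covariance of all of these, and so on. Only the term $k=0$ is due to the regularity of the observed paths. The other terms are stored at history lengths much longer than $h$, and we determine which lengths hold how much. They are present for generic systems with more degrees of freedom than recorded channels. The picture of Ref.~\cite{spinney18} therefore describes an exceptional class of diffusions.

Several ingredients have precedents. That quadratic variation acts as an additional observation is known in filtering theory \cite{joannides97,crisan09}. For $p=1$ the first two steps of the hierarchy correspond to the estimation of volatility \cite{foster96} and of the volatility of volatility \cite{hoffmann02,vetter15,liu26}. Our estimators use pre-averaging \cite{jacod09}, and our converse uses the technique of coupling with a Girsanov control \cite{hairer11,butkovsky20}. Logarithmic growth of predictive information with the \emph{length} of a record, caused by learning fixed parameters, is described in Refs.~\cite{bialek01,crutchfield15}. The form of Eq.~(\ref{eq:main}) resembles Mitchell's formula for the dimension of a sub-Riemannian manifold \cite{mitchell85}, with covariances in place of Lie brackets.

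We first recall the measures of storage and specify the processes. We then state the results and derive them from two lemmas, one describing what a record reveals about the hidden state and one describing what it cannot reveal. Finally we evaluate the formula in an explicit example and for generic systems. The two lemmas are proved in the appendices.

\section{Information storage in sampled processes}

Let $X_t$ be a stationary process and write $X_{\{i:j\}}=(X_{ih},\ldots,X_{jh})$. For $1\leq N\leq\infty$ set
\begin{align}
E_X^{(N)}=I(X_{\{-N:-1\}};X_{\{0:N-1\}}),\qquad
A_X^{(N)}=I(X_{\{-N:-1\}};X_0),
\end{align}
and let $A_X^{(0)}=0$. The excess entropy is $E_X=E_X^{(\infty)}$ and the active information storage is $A_X=A_X^{(\infty)}$. The instantaneous predictive capacity, the active memory utilisation per step and the elusive information are, respectively,
\begin{align}
I_X=A_X^{(1)},\qquad M_X=A_X-I_X,\qquad \sigma_X=E_X-A_X .
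\end{align}
All of these depend on $h$, and all will be finite for small $h>0$. The active memory utilisation rate is the limit of $M_X/h$.

The \emph{local mutual information} of two variables is the logarithm of the density of their joint law with respect to the product of their marginals, evaluated at the realised values. We write $e_X^{(N)}$ for the local value whose mean is $E_X^{(N)}$. Throughout, $\Lambda=\ln(1/h)$, limits are taken as $h\to0$, and $C$ denotes constants independent of $h$ and $N$.

\section{Partially observed Langevin processes}
\label{sec:model}

\subsection{Dynamics and observations}

Fix an integer $p\geq1$. The hidden system has configuration $q_t\in\R^d$ and state $Z_t=(q_t,\dot q_t,\ldots,q_t^{(p-1)})$. It evolves and is observed according to
\begin{align}
dq_t^{(p-1)}=b(Z_t)\,dt+V(q_t)\,dW_t,\qquad X_t=f(q_t)\in\R^m,
\label{eq:sde}
\end{align}
where $W$ is a $d$-dimensional Wiener process. The case $p=1$ is an ordinary diffusion. The case $p=2$ includes inertial dynamics, as well as overdamped dynamics driven by Ornstein--Uhlenbeck noise. Inertia and coloured noise together give $p=3$. We assume the following.
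\begin{itemize}
\item[(H1)] The functions $b$, $V$ and $f$ are smooth. The matrix $V$, its inverse and each of its derivatives are bounded.
\item[(H2)] The process $Z$ is a stationary solution with $\E|Z_0|^2+\E|b(Z_0)|^2<\infty$.
\end{itemize}
By H\"ormander's theorem \cite{hormander67}, $Z_0$ has a smooth density $\pi$. Neither detailed balance nor any mixing rate is required.

\subsection{The bracket hierarchy and its time scales}

With $a=VV^{\top}$, define the \emph{bracket}, or carr\'e du champ, of two functions of the configuration by
\begin{align}
\Gamma(u,v)=\nabla u\cdot a\nabla v .
\end{align}
This is the noise covariance of the $(p-1)$th time derivatives of $u(q_t)$ and $v(q_t)$. It is again a function of the configuration, so the operation can be repeated:
\begin{align}
\B_0=\{f_1,\ldots,f_m\},\qquad \B_{k+1}=\B_k\cup\{\Gamma(u,v):u,v\in\B_k\}.
\end{align}
Let $r_k(q)$ be the dimension of the span of $\{\nabla u(q):u\in\B_k\}$, with $r_{-1}=0$, and put
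\begin{align}
d_k(q)=r_k(q)-r_{k-1}(q),\qquad \bar d_k=\E[d_k(q_0)].
\end{align}
Clearly $\sum_kd_k\leq d$. Our last hypothesis is the following.
\begin{itemize}
\item[(H3)] Each $r_k$ is constant in a neighbourhood of Lebesgue almost every point.
\end{itemize}
If $a$ and $f$ are real analytic then each $r_k$ takes its maximum on an open set of full measure. In that case (H3) holds and the $\bar d_k$ are integers which do not depend on $b$.

The following heuristic identifies the relevant scales. Suppose that the fluctuations of the functions in $\B_{k-1}$ can be followed down to a time scale $\tau_{k-1}$. Each interval of that length then gives one measurement of their brackets, with an error of order one. Averaging over a time $\lambda$ reduces the error to $(\tau_{k-1}/\lambda)^{1/2}$. In the same time a bracket departs from its Taylor polynomial by $\lambda^{p-1/2}$. The two errors balance when $\lambda^{2p}=\tau_{k-1}$. We therefore define
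\begin{align}
\tau_k=h^{(2p)^{-k}}\quad(k\geq-1),\qquad\text{so that}\quad\tau_0=h,\quad\tau_{k-1}=\tau_k^{2p}.
\end{align}
For a history of duration $s\in[h,\infty]$, a level $k\geq0$ and $0\leq i<p$, let
\begin{align}
\lambda_k=\min(s,\tau_k),\qquad
\rho_{k,i}(s)=\min\left\{1,\left(\frac{\tau_{k-1}}{\lambda_k^{2i+1}}\right)^{1/2}\right\}.
\label{eq:rho}
\end{align}
This will be the resolution of the $i$th time derivative of a quantity of level $k$. Finally set
\begin{align}
\Phi(q,s)=\sum_{k\geq0}d_k(q)\sum_{i=0}^{p-1}\ln\frac{1}{\rho_{k,i}(s)},\qquad \bar\Phi(s)=\E[\Phi(q_0,s)].
\end{align}
The inner sum increases with $s$. For $s\geq\tau_k$ it equals $\frac{p^2}{2}(2p)^{-k}\Lambda$, because $\sum_{i<p}(p-i-\frac12)=p^2/2$.

\section{Leading order behaviour of stored information}

\subsection{Excess entropy and its components}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). Then
\begin{align}
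\sup_{p\leq N\leq\infty}\E\left|e_X^{(N)}-\Phi(q_0,Nh)\right|=o(\Lambda).
\label{eq:local}
\end{align}
In particular $E_X^{(N)}=\bar\Phi(Nh)+o(\Lambda)$ uniformly in $N\geq p$, and Eq.~(\ref{eq:main}) holds. Moreover
\begin{align}
A_X=(p-\tfrac12)\,\bar d_0\Lambda+o(\Lambda),\qquad
I_X=\min(1,p-\tfrac12)\,\bar d_0\Lambda+o(\Lambda).
\label{eq:AI}
\end{align}
\end{theorem}

Subtracting, we find the elusive information,
\begin{align}
\sigma_X=\left[\frac{(p-1)^2}{2}\bar d_0+\frac{p^2}{2}\sum_{k\geq1}\frac{\bar d_k}{(2p)^k}\right]\Lambda+o(\Lambda).
\end{align}
At this order the active information storage sees only the observed level. The hidden levels appear entirely in $\sigma_X$, which diverges even for $p=1$ as soon as $\bar d_1>0$.

\subsection{Dependence on history length}

The difference $A_X-A_X^{(n)}$ is the predictive information lost per step by keeping only $n$ samples. Divided by $h$, it is the sampled version of the quantity $\Delta\dot M_X^{(s)}$ of Ref.~\cite{spinney18}, with $s=nh$.

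\begin{corollary}\label{cor:profile}
Under (H1)--(H3), uniformly in $N\geq p$,
\begin{align}
\sum_{n=0}^{N-1}\left(A_X-A_X^{(n)}\right)=\bar\Phi(Nh)+o(\Lambda).
\end{align}
\end{corollary}

\begin{proof}
Call the sum $\Sigma_N$. The chain rule gives $\Sigma_N=I(X_{\{-\infty:-1\}};X_{\{0:N-1\}})\leq E_X$ and
$E_X^{(N)}=\sum_{n<N}(A_X^{(n+N)}-A_X^{(n)})=2\Sigma_N-\Sigma_{2N}$.
Iterating, $\Sigma_N=\sum_{j\geq0}2^{-j-1}E_X^{(2^jN)}$. Now apply Theorem~\ref{thm:main}, using $0\leq\bar\Phi(2s)-\bar\Phi(s)\leq\frac12dp^2\ln2$.
\end{proof}

The function $\bar\Phi$ is piecewise linear in $\ln s$. For $k\geq1$ and $\tau_{k-1}<s<\tau_k$ its slope is $j^2\bar d_k/2$, where $j$ is the number of indices $i<p$ with $s^{2i+1}>\tau_{k-1}$. In the cumulative sense of Corollary~\ref{cor:profile}, therefore,
\begin{align}
\Delta\dot M_X^{(s)}\approx\frac{j^2\bar d_k}{2s}.
\end{align}
For $p=1$ this is the learning curve of a model with $\bar d_k$ unknown parameters \cite{bialek01}. Here the model is known, and the role of the parameters is played by a different set of hidden coordinates in each range of history lengths.

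\subsection{When memory utilisation has a finite rate}

\begin{theorem}\label{thm:rate}
Assume (H1)--(H3) and $\bar d_0>0$.
\begin{itemize}
\item[(a)] If $p\geq2$ then $M_X=(p-\frac32)\bar d_0\Lambda+o(\Lambda)$.
\item[(b)] If $p=1$ and some $\Gamma(f_i,f_j)(q_0)$ is not almost surely a function of $X_0$, then $\liminf M_X>0$. This applies whenever $\bar d_1>0$.
\item[(c)] Suppose that $p=1$, that the It\^o drift of $X$ is square integrable, and that $\Gamma(f_i,f_j)=G_{ij}(f)$ for a bounded, Lipschitz and uniformly positive definite matrix function $G$ on $\R^m$. Then $M_X=\mathcal{O}(h)$.
\end{itemize}
\end{theorem}

In cases (a) and (b) the rate $M_X/h$ diverges. The coupled Ornstein--Uhlenbeck processes of Ref.~\cite{spinney18}, with non-degenerate noise, belong to case (c).

\section{Derivation of the results}

\subsection{Standard estimates}

We use three known facts.

First, suppose that an equation of the form (\ref{eq:sde}) has Lipschitz coefficients. Let $Z'$ solve it with the same initial law as $Z$, but with an additional adapted drift $U_t$. Then the path laws satisfy
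\begin{align}
D_{\rm KL}(Z'\,\|\,Z)\leq\frac12\E\int|V(q'_t)^{-1}U_t|^2dt .
\label{eq:girsanov}
\end{align}
This is the entropy form of Girsanov's theorem; see, for example, the appendix of Ref.~\cite{butkovsky20}.

Second, suppose that (H1) holds and that $b$ and each of its derivatives are bounded. Then there is a $\nu$ such that, for $t\leq1$, the transition density obeys
\begin{align}
\mathsf p_t(z,z')+|\nabla_z\mathsf p_t(z,z')|+|\nabla_{z'}\mathsf p_t(z,z')|
\leq\frac{C(1+|z|)^{\nu}}{t^{\nu}(1+|z'-z|)^{pd+1}} .
\label{eq:KS}
\end{align}
This is the estimate of Kusuoka and Stroock \cite{kusuoka85} (see also Ref.~\cite{bally96}) for coefficients with bounded derivatives. In general its right hand side also contains a power of the reciprocal of the least eigenvalue of the H\"ormander form at $z$. Here that reciprocal grows at most polynomially in $|z|$. Indeed, the noise fields and their first $p-1$ Lie brackets with the drift form a block triangular matrix with diagonal blocks $\pm V$ and polynomially bounded entries.

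Third, let $\iota$ be the local mutual information of two variables, and let $\iota'$ be that of a function of the first and a function of the second. Changing measure to the product law gives $\E[\exp(\iota'-\iota)]\leq1$, so
\begin{align}
\E(\iota'-\iota)^+\leq1 .
\label{eq:dp}
\end{align}

These facts give a crude bound, which allows events of small probability to be discarded.

\begin{lemma}\label{lem:crude}
There is a $\nu_0$ with the following property. If $\iota$ is the local mutual information between a function of $(Z_t)_{t\leq-h}$ and a function of $(Z_t)_{t\geq0}$, then $\E(\iota-\nu_0\Lambda)^+\leq C$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:dp}) and the Markov property it suffices to consider the pair $Z_{-h},Z_0$. Let $\mathsf p^0$ be the transition density for $b=0$, and let $\nu_0$ be its exponent in Eq.~(\ref{eq:KS}). By Eq.~(\ref{eq:girsanov}) and (H2), the true transition law has a density $\mathsf p_h$ for $\pi$-almost every starting point, and
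\begin{align}
\iota=\ln\frac{\mathsf p_h}{\mathsf p_h^0}(Z_{-h},Z_0)+\ln\mathsf p^0_h(Z_{-h},Z_0)-\ln\pi(Z_0).
\end{align}
The first term has mean at most $Ch$, and its negative part has mean at most one. The second is at most $\nu_0\Lambda+\nu_0\ln(1+|Z_{-h}|)+C$. For the third, let $g$ be the standard Gaussian density and use $(-\ln\pi)^+\leq g/\pi+|\ln g|$, whose mean is finite by (H2).
\end{proof}

\subsection{Adapted coordinates}
\label{sec:cells}

Fix $K\geq1$. The states at which $\pi>0$ and $r_0,\ldots,r_{K-1}$ are locally constant form an open set of probability one. Near such a state choose configuration coordinates $y=(y^0,\ldots,y^K)$, ranging over a cube, as follows. For $k<K$ the block $y^k$ consists of $d_k$ members of $\B_k$, chosen so that the gradients of $y^0,\ldots,y^k$ form a basis for the gradients of $\B_k$. The last block $y^K$ completes the coordinate system. Blocks may be empty.

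For $k<K$ every member of $\B_k$ is then a function of $y^0,\ldots,y^k$ alone. In particular $f$ depends only on $y^0$. The variables $(y,\dot y,\ldots,y^{(p-1)})$ are coordinates on the state space. By It\^o's formula they obey an equation of the form (\ref{eq:sde}), with covariance matrix $\Gamma(y_i,y_l)$.

Without changing the law of the process, we take the noise amplitude to be the lower triangular Cholesky factor of this matrix. Its first $n$ rows are determined by the leading $n\times n$ block of the covariance. Writing $V^j$ for the rows belonging to $y^j$, we conclude that
\begin{align}
V^j\ \text{depends only on}\ y^0,\ldots,y^{j+1}.
\label{eq:tri}
\end{align}
For $j\geq K-1$ this is no restriction.

A \emph{cell} is an open cube in these state coordinates whose closure is compact and lies in the chart and in $\{\pi>0\}$. The stationary density is bounded above and below on a cell. We extend $b$, $V$ and $f$ from the cell to all of $\R^{pd}$ by composing them with a smooth cut-off which acts separately on each coordinate and is the identity on the cell. The resulting \emph{cell model} satisfies (H1) and Eq.~(\ref{eq:tri}), and its drift $b$ is bounded with all its derivatives. It has the same law as the original process until it leaves the cell.

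\subsection{What a record reveals}

\begin{lemma}\label{lem:est}
Let $u\in\B_k$, $0\leq i<p$ and $p\leq N\leq\infty$. From either of the blocks $X_{\{-N:-1\}}$ and $X_{\{0:N-1\}}$ one can estimate $\frac{d^i}{dt^i}u(q_t)|_{t=0}$ with an error which, divided by $\rho_{k,i}(Nh)$, is bounded in probability as $h\to0$, uniformly in $N$.
\end{lemma}

The proof is in Appendix~\ref{app:est}. We now deduce the lower bounds in Theorem~\ref{thm:main}.

Write $\mathsf P$ and $\mathsf F$ for the past and future blocks. Fix $K$ and $\eta>0$. Choose finitely many disjoint Borel sets $\Omega_1,\Omega_2,\ldots$ of positive probability, each contained in a cell, with total probability greater than $1-\eta$. Define a label $J$ as follows. Set $J=c$ if $Z_0\in\Omega_c$ and all the past and future estimates of Lemma~\ref{lem:est} with $k<K$ have errors at most $\Lambda\rho_{k,i}$. Otherwise set $J=0$. Then $\Prob(J=c)\to\pi(\Omega_c)$, and
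\begin{align}
I(\mathsf P;\mathsf F)\geq I(\mathsf P;\mathsf F|J)-H(J),\qquad H(J)\leq C.
\end{align}

Condition on $J=c\neq0$. Consider the event that, for all $k<K$ and $i<p$, the past and future estimates of the $i$th derivative of each coordinate in $y^k$ differ by at most $2\Lambda\rho_{k,i}$. It has probability one under the conditional joint law of $\mathsf P$ and $\mathsf F$.

Under the product of the conditional marginals, $\mathsf P$ and $\mathsf F$ come from independent copies of the process. The event then forces the two copies of $Z_0$ to agree to within $4\Lambda\rho_{k,i}$ in each of these coordinates. Their conditional densities are bounded, so this has probability at most $C\prod_{k<K}\prod_{i<p}(\Lambda\rho_{k,i})^{d_k}$. Hence
\begin{align}
I(\mathsf P;\mathsf F|J=c)\geq\sum_{k<K}d_k\sum_{i<p}\ln\frac1{\rho_{k,i}}-C\ln\Lambda ,
\end{align}
where $d_k$ is evaluated on $\Omega_c$. The omitted levels and the omitted probability contribute at most $\frac12dp^2[(2p)^{-K}+\eta]\Lambda$ to $\bar\Phi$. Since $K$ and $\eta$ are arbitrary, uniformly in $N\geq p$,
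\begin{align}
E_X^{(N)}\geq\bar\Phi(Nh)-o(\Lambda).
\label{eq:lower}
\end{align}

The same argument applies with $\mathsf F=X_0$, using only the coordinates $y^0$. The whole past predicts these with error of order $\rho_{0,0}=h^{p-1/2}$. The single sample $X_{-h}$ predicts them with error of order $h^{\min(1,p-1/2)}$. This proves the lower bounds in Eq.~(\ref{eq:AI}).

\subsection{What a record cannot reveal}

For the converse we show that the hidden state can be displaced without appreciably changing its joint law with the record. For a smooth path $\gamma$ write $\vec\gamma=(\gamma,\dot\gamma,\ldots,\gamma^{(p-1)})$.

\begin{lemma}\label{lem:hide}
Start a cell model at time $-s$ from a fixed smooth density of compact support, where $s\leq2\tau_K$ is a positive multiple of $h$. Let $\mathsf D=(y^0_{-s},y^0_{-s+h},\ldots,y^0_{-h})$. Let $\gamma$ be a smooth deterministic path on $[-s,0]$, with values in the block $y^k$, which vanishes outside $[-\lambda,0]$ for some $\lambda\leq s$. If $k=0$, suppose also that $\gamma$ vanishes at $-s,-s+h,\ldots,-h$. Then, for small $h$, the total variation distance between the laws of $(\mathsf D,Z_0+\vec\gamma(0))$ and $(\mathsf D,Z_0)$ is at most
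\begin{align}
C|\vec\gamma(-s)|+C\left[s+\int_{-s}^0|\gamma^{(p)}|^2dt+\Lambda\|\gamma\|_\infty^2\left(1+\frac{\lambda}{\max(h,\tau_{k-1})}\right)\right]^{1/2}.
\label{eq:hide}
\end{align}
Here $C$ does not depend on $s$, $\lambda$ or $\gamma$. If $\vec\gamma(-s)=0$, the same bound holds when $\mathsf D$ includes the whole of $Z_{-s}$.
\end{lemma}

The proof is in Appendix~\ref{app:hide}. Let $\chi$ be a smooth function on $[0,\infty)$ which equals one near zero and vanishes on $[1,\infty)$. To displace the $i$th derivative of $y^k$ by a vector $v$ with $|v|\leq C\rho_{k,i}(s)/\Lambda$, take $\lambda=\lambda_k$ and
\begin{align}
\gamma(t)=\begin{cases}
v\,\dfrac{t^i}{i!}\,\chi(-t/\tau_k),&\tau_k\leq s,\\[2mm]
v\,\dfrac{t^i}{i!},&\tau_k>s.
\end{cases}
\end{align}
The first case always applies when $k=0$, and $\gamma$ then vanishes at the sample times.

In the first case $\vec\gamma(-s)=0$ and $\int|\gamma^{(p)}|^2\leq C|v|^2\tau_k^{2i+1-2p}\leq C/\Lambda^2$. In the second, $\gamma^{(p)}=0$ and $|\vec\gamma(-s)|\leq C/\Lambda$. In both cases Eq.~(\ref{eq:rho}) gives
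\begin{align}
\|\gamma\|_\infty^2(1+\lambda_k/\tau_{k-1})\leq C|v|^2(1+\lambda_k^{2i+1}/\tau_{k-1})\leq C/\Lambda^2 .
\end{align}
The bound (\ref{eq:hide}) therefore tends to zero. Total variation is invariant under translations, so displacements in different coordinates can be combined by the triangle inequality.

Let $\Xi$ be an independent vector, uniform on the box with half-width $\rho_{k,i}(s)/\Lambda$ in each component of the $i$th derivative of $y^k$, for $k\leq K$ and $i<p$. We have shown that, uniformly in $s$,
\begin{align}
d_{\rm TV}\big((\mathsf D,Z_0+\Xi),(\mathsf D,Z_0)\big)\to0 .
\label{eq:box}
\end{align}
If $s\geq\tau_K$ then $\mathsf D$ may include $Z_{-s}$.

We now prove Eq.~(\ref{eq:local}). Let $\mathsf P=X_{\{-N:-1\}}$. Let $\varrho(z|\mathsf P)$ be the conditional density of $Z_0$ with respect to its stationary law, and put $\iota=\ln\varrho(Z_0|\mathsf P)$. Fix $K$ and $\eta>0$, and set
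\begin{align}
s=\min(Nh,\,h\lceil\tau_K/h\rceil).
\end{align}
Then $\rho_{k,i}(s)=\rho_{k,i}(Nh)$ for $k\leq K$. Choose finitely many smooth weights $\psi_c\geq0$, each compactly supported in a cell, with $\sum_c\psi_c\leq1$ and $\sum_c\E[\psi_c(Z_0)]>1-\eta$. Let $\Prob_c$ be the law obtained by weighting with $\psi_c(Z_{-s})$ and normalising.

Under $\Prob_c$ the process stays in its cell throughout $[-s,0]$ with probability $1-o(1)$. On this interval we may therefore replace it by the cell model. In that model $\mathsf P$ is conditionally independent of $Z_0$ given $\mathsf D$. This is because the samples in $[-s,-h]$ are functions of $y^0$. Earlier samples occur only if $s\geq\tau_K$, in which case we include $Z_{-s}$ in $\mathsf D$ and use the Markov property. Thus Eq.~(\ref{eq:box}) holds with $\mathsf P$ in place of $\mathsf D$.

Let $R$ be $\Lambda$ divided by the volume of the box, and let $\mathcal S_{\mathsf P}$ be the set of $z$ in the cell with $\varrho(z|\mathsf P)>R$. Markov's inequality gives $\pi(\mathcal S_{\mathsf P})\leq1/R$, so $\mathcal S_{\mathsf P}$ has volume at most $C/R$. Consequently
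\begin{align}
\Prob_c(\iota>\ln R)\leq\Prob_c(Z_0+\Xi\in\mathcal S_{\mathsf P})+o(1)\leq C/\Lambda+o(1).
\end{align}
When $Z_0$ lies in the cell,
\begin{align}
\ln R\leq\Phi(q_0,Nh)+\tfrac12dp^2(2p)^{-K}\Lambda+C\ln\Lambda .
\end{align}
Summing over $c$, we see that $\iota$ exceeds this last bound with probability at most $\eta+o(1)$. On that event we use Lemma~\ref{lem:crude}, obtaining
\begin{align}
\E\big(\iota-\Phi(q_0,Nh)\big)^+\leq\left[\tfrac12dp^2(2p)^{-K}+\nu_0\eta+o(1)\right]\Lambda .
\end{align}

By the Markov property, $\iota$ is also the local mutual information between $\mathsf P$ and $(Z_t)_{t\geq0}$. Equation~(\ref{eq:dp}) then gives $\E(e_X^{(N)}-\iota)^+\leq1$. Since $K$ and $\eta$ are arbitrary, $\E(e_X^{(N)}-\Phi(q_0,Nh))^+=o(\Lambda)$ uniformly in $N$. Together with Eq.~(\ref{eq:lower}) and the identity $|x|=2x^+-x$, this proves Eq.~(\ref{eq:local}).

For the upper bounds in Eq.~(\ref{eq:AI}) we repeat the argument with the conditional density of $X_0$, relative to its stationary law, in place of that of $Z_0$. Within the cell, membership of $\mathcal S_{\mathsf P}$ now depends only on $y^0$, and the corresponding set of values of $y^0$ has volume at most $C/R$. It is therefore enough to displace $y^0$. Displacements of size $\rho_{0,0}/\Lambda$ give the bound on $A_X$, and hence also the bound on $I_X$ when $p=1$.

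For $I_X$ with $p\geq2$, take $s=\lambda=h$, $k=0$ and $\gamma(t)=v(1+t/h)$ with $|v|\leq Ch/\Lambda$. The bound (\ref{eq:hide}) again tends to zero, which gives $I_X\leq\bar d_0\Lambda+o(\Lambda)$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Active memory utilisation}

Part (a) of Theorem~\ref{thm:rate} follows from Eq.~(\ref{eq:AI}).

For part (b), polarisation provides an $\omega\in\R^m$ for which
\begin{align}
g=\exp\left[-\tfrac12\Gamma(\omega\cdot f,\omega\cdot f)(q_0)\right]
\end{align}
is not almost surely a function of $X_0$. Let $\vartheta=\cos[\omega\cdot(X_h-X_0)/\sqrt h]$. The rescaled increment is asymptotically Gaussian given $Z_0$, so $\E[\vartheta|(Z_t)_{t\leq0}]\to g$ in $L^2$. By Lemma~\ref{lem:est}, $g$ can be estimated consistently from the sampled past. Hence $\E[\vartheta|X_{\{-\infty:0\}}]\to g$, whereas $\E[\vartheta|X_0]\to\E[g|X_0]$. Applying Pinsker's inequality to $M_X=I(X_h;X_{\{-\infty:-1\}}|X_0)$ gives
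\begin{align}
\liminf M_X\geq\tfrac12\E[\operatorname{Var}(g|X_0)]>0 .
\end{align}
If $\bar d_1>0$, there is a cell in which some $\Gamma(f_i,f_j)$ is a coordinate of $y^1$ while $f$ depends only on $y^0$. Since $Z_0$ has a density, this bracket is not almost surely a function of $X_0$.

For part (c), let $\mathcal R_h$ be the transition kernel of the driftless diffusion on $\R^m$ with covariance $G$. By Eq.~(\ref{eq:girsanov}),
\begin{align}
M_X\leq I(X_h;Z_0|X_0)\leq\E\,D_{\rm KL}\big(\Prob(X_h\in\cdot\,|Z_0)\,\|\,\mathcal R_h(X_0,\cdot)\big)\leq Ch .
\end{align}

\section{Examples and generic behaviour}

\subsection{A quadratic observable of a linear system}

Hidden levels arise even with additive noise and linear dynamics. Let $V$ be the identity, let $b$ be any stable linear drift, and record the weighted power
\begin{align}
f(q)=\sum_{i=1}^dc_iq_i^2,
\end{align}
where the $c_i$ are distinct and non-zero. With $u_n=\sum_ic_i^nq_i^2$ we have $\Gamma(u_n,u_{n'})=4u_{n+n'}$. Thus $\B_k$ consists of non-zero multiples of $u_1,\ldots,u_{2^k}$. By the Vandermonde determinant, $r_k=\min(d,2^k)$ wherever no $q_i$ vanishes. If $d$ is a power of two, Eq.~(\ref{eq:main}) gives
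\begin{align}
\lim_{h\to0}\frac{E_X}{\ln(1/h)}=\begin{cases}\frac12+\frac14\log_2d,&p=1,\\[1mm] 3-1/d,&p=2.\end{cases}
\end{align}
A non-constant linear scalar observable of the same system has constant brackets, and gives $p^2/2$ for every $d$.

\subsection{Generic systems}

The number of formally distinct brackets of depth at most $k$, allowing for the symmetry of $\Gamma$, satisfies
\begin{align}
\mathcal N_0=m,\qquad\mathcal N_{k+1}=m+\tfrac12\mathcal N_k(\mathcal N_k+1).
\end{align}
For $m=1$ the sequence is $1,2,4,11,67,2279,\ldots$. We give the pairs $(V,f)$ satisfying (H1) the topology of convergence of every derivative, uniformly for $V$ and locally uniformly for $f$. They then form a Baire space.

\begin{theorem}\label{thm:generic}
For a residual set of pairs $(V,f)$ there is an open set of full measure on which $r_k=\min(d,\mathcal N_k)$ for all $k$. For these pairs (H3) holds. Theorem~\ref{thm:main} then applies, with these ranks, to every $p$ and every smooth drift satisfying (H2).
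\end{theorem}

\begin{proof}
List the formal brackets $u_1,u_2,\ldots$ in order of depth, and let $\mathcal D(q)=\det(\nabla u_1,\ldots,\nabla u_d)$. The ranks are as stated wherever $\mathcal D\neq0$. The value $\mathcal D(q)$ is a polynomial in finitely many derivatives of $V$ and $f$ at $q$.

This polynomial is not zero. To see this, take $f_i=q_i$ for $i\leq\min(m,d)$. For $m<l\leq d$ we have $u_l=\Gamma(u_i,u_j)$ with $i,j<l$, and different $l$ correspond to different unordered pairs $\{i,j\}$. Set $a_{ij}=a_{ji}=\delta_{ij}+q_l$ for these pairs, and $a_{ij}=\delta_{ij}$ otherwise. Near the origin $a$ is positive definite, and we take $V=a^{1/2}$. By induction $u_l$ equals $q_l$ plus a constant, so $\mathcal D(0)=1$.

For each integer $L\geq1$, consider the pairs for which $\{|q|\leq L:\mathcal D(q)=0\}$ has volume less than $1/L$. They form an open set. To see that it is dense, add to $V$ and $f$ polynomials of a sufficiently high fixed degree, multiplied by a cut-off equal to one near the ball. For each $q$ in the ball, $\mathcal D(q)$ is a non-zero polynomial in their coefficients. By Fubini's theorem, almost every choice of coefficients makes $\mathcal D\neq0$ almost everywhere in the ball. Intersecting over $L$ completes the proof.
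\end{proof}

For a generic scalar record the limit of $E_X/\ln(1/h)$ is therefore as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$d$ & $1$ & $2$ & $3$ & $4$ & $11$ & $67$\\ \hline
$p=1$ & $1/2$ & $3/4$ & $7/8$ & $1$ & $23/16$ & $51/16$\\
$p=2$ & $2$ & $5/2$ & $21/8$ & $11/4$ & $95/32$ & $109/32$
\end{tabular}
\end{center}
For such a record the divergence of $A_X$ determines $p$, by Eq.~(\ref{eq:AI}). The divergence of $E_X$ then determines $d$, since its coefficient is strictly increasing in $d$. Also, $\bar d_1>0$ for generic pairs with $m<d$, so their memory utilisation rate is infinite by Theorem~\ref{thm:rate}.

\section{Discussion and Conclusions}

For the Langevin systems satisfying (H1)--(H3), the leading divergence of the stored information is a weighted count of degrees of freedom. Each is weighted according to the number of times a noise covariance must be taken before it appears. The drift affects the count only through the stationary law over which the local ranks are averaged, and for analytic models it does not affect it at all. That a generic scalar record reveals the hidden dimension recalls Takens' theorem \cite{takens81}, although here it is the noise which exposes the hidden variables.

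The results also delimit the decomposition of Ref.~\cite{spinney18}. For first order systems the instantaneous predictive capacity does contain the leading divergence of the active information storage. However, it misses the divergent contribution of every hidden level to the excess entropy, and the remaining memory per step does not tend to zero when such levels are present. For higher order systems the memory per step itself diverges. In either case, values of $M_X/h$ obtained at different sampling rates should not be read as estimates of one finite quantity.

Our statements concern the leading order, and we have given no rate for the remainder. The scales $\tau_k$ separate slowly, so only the first few levels could be seen at practical sampling rates. We have not treated measurement error, noise amplitudes which depend on velocities, or systems whose variables obey equations of different orders.

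\appendix

\section{Construction of the estimators}
\label{app:est}

We prove Lemma~\ref{lem:est}. The estimators below use time intervals whose lengths tend to zero. With probability arbitrarily close to one, the state stays in a fixed ball during such an interval. We may therefore modify $b$ and $f$ outside a large ball and assume that they are bounded with all their derivatives.

Let $\E_z$ denote expectation for the process started at $z$, with configuration $q$. In this appendix a quantity is $\mathcal O(\varepsilon)$ if each of its $L^r$ norms, $r<\infty$, is at most $\varepsilon$ times a polynomial in $|z|$ which does not depend on $h$. Moments of $Z_t$ grow polynomially in $|z|$, uniformly for $t\leq1$. By the Markov property, such estimates therefore persist when shifted in time.

Let $u$ be bounded with all its derivatives. Let $P$ be the Taylor polynomial of $u(q_t)$ at $t=0$, of degree $p-1$, and put $g_u=V(q)^\top\nabla u(q)$. Applying It\^o's formula to the $(p-1)$th derivative and integrating gives
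\begin{align}
u(q_t)&=P(t)+g_u\cdot\int_0^t\frac{(t-r)^{p-1}}{(p-1)!}\,dW_r+\mathcal O(t^p),\label{eq:taylor}\\
\frac{d^i}{dt^i}[u(q_t)-P(t)]&=\mathcal O(t^{p-i-1/2})\qquad(0\leq i<p).\label{eq:taylor2}
\end{align}
Let $\mathsf B_p$ be the $p$-fold convolution of the indicator function of $[0,1]$. The $p$th forward difference with lag $T$, starting at $t_0\geq0$, annihilates $P$. It turns the Wiener integral in Eq.~(\ref{eq:taylor}) into
\begin{align}
T^{p-1}\int\mathsf B_p\big((r-t_0)/T\big)\,dW_r .
\label{eq:spline}
\end{align}

\subsection{Single measurements of a bracket}

Let $\ell$ be a multiple of $h$. A \emph{probe} for $u$, of duration $\ell$, is a function $S$ of the samples in $[0,\ell]$ such that
\begin{align}
S=\mathcal O(1),\qquad \E_z[S]=u(q)+\mathcal O(\sqrt\ell),\qquad
\E_z\left[S\int_0^\ell\varphi\cdot dW\right]=\mathcal O(\ell).
\label{eq:probe}
\end{align}
The last estimate is required uniformly over deterministic $\varphi$ with $|\varphi|\leq1$. It improves on the Cauchy--Schwarz inequality by a factor $\sqrt\ell$, and this is what allows the construction to be iterated.

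We claim that for each $k\geq0$ there is an $\ell_k\asymp\tau_k$ such that every member of $\B_{k+1}$ has a probe of duration $\ell_k$.

For $k=0$ take $\ell_0=ph$. The $i$th component of $X_0$ is a probe for $f_i$. For $\Gamma(f_i,f_j)$, multiply the $p$th differences of the $i$th and $j$th components of the record, and divide by $h^{2p-1}\int\mathsf B_p^2$. By Eqs.~(\ref{eq:taylor}) and (\ref{eq:spline}) the result is, up to $\mathcal O(\sqrt h)$, a product of two centred Gaussian variables, and the mean of this product is $\Gamma(f_i,f_j)(q)$. Third moments of centred jointly Gaussian variables vanish, so Eq.~(\ref{eq:probe}) holds.

For the inductive step let $k\geq1$ and $\ell'=\ell_{k-1}$, and set
\begin{align}
n=\lceil\tau_k/\tau_{k-1}\rceil,\qquad T=2n\ell',\qquad \ell=\ell_k=(p+1)T.
\end{align}
Then $\ell'\asymp\ell^{2p}$ and $n\asymp\ell^{1-2p}$. A probe of duration $\ell'$ is also a probe of duration $\ell$, so we need only treat $\Gamma(u,v)$ with $u,v\in\B_k$.

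Divide $[0,\ell]$ into intervals $[j\ell',(j+1)\ell']$. Let $S^u_j$ and $S^v_j$ be the probes for $u$ and $v$ on the $j$th interval, and let $\E_j$ denote conditional expectation at its left endpoint. With $\xi_j^u=S_j^u-\E_jS_j^u$ we have
\begin{align}
S_j^u=u(q_{j\ell'})+\xi_j^u+\mathcal O(\sqrt{\ell'}),
\label{eq:split}
\end{align}
and similarly for $v$. We form averaged $p$th differences, using the even intervals for $u$ and the odd intervals for $v$:
\begin{align}
Y^u=\frac{T^{1/2-p}}{n}\sum_{j=0}^{n-1}\sum_{l=0}^p(-1)^{p-l}\binom plS^u_{2(j+ln)},\qquad
Y^v=\frac{T^{1/2-p}}{n}\sum_{j=0}^{n-1}\sum_{l=0}^p(-1)^{p-l}\binom plS^v_{2(j+ln)+1}.
\end{align}
Let $F(r)=T^{-1/2}n^{-1}\sum_{j<n}\mathsf B_p(r/T-j/n)$. Then $|F|\leq T^{-1/2}$, and convergence of Riemann sums gives
\begin{align}
c_h=\int F(r)F(r-\ell')\,dr\to\int\mathsf B_{p+1}^2>0 .
\end{align}
We show that $S=Y^uY^v/c_h$ is the required probe.

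By Eqs.~(\ref{eq:taylor}), (\ref{eq:spline}) and (\ref{eq:split}), we have $Y^u=\sum_j\alpha_j+\mathcal O(\sqrt\ell)$ and $Y^v=\sum_j\beta_j+\mathcal O(\sqrt\ell)$, where
\begin{align}
\alpha_j=g_u\cdot\int_{j\ell'}^{(j+1)\ell'}F(r)\,dW_r+\epsilon_j\xi_j^u,\qquad
\beta_j=g_v\cdot\int_{j\ell'}^{(j+1)\ell'}F(r-\ell')\,dW_r+\epsilon_j'\xi_j^v .
\end{align}
The deterministic weights satisfy $|\epsilon_j|+|\epsilon_j'|\leq Cn^{-1/2}$ and $\epsilon_j\epsilon_j'=0$. Put also $\omega_j=\ell^{-1/2}\int_{j\ell'}^{(j+1)\ell'}\varphi\cdot dW$. Each of the three sequences consists of $2(p+1)n$ martingale differences of size $\mathcal O(n^{-1/2})$. By Burkholder's inequality their partial sums are $\mathcal O(1)$, so $S=\mathcal O(1)$.

Consider the conditional covariances $\E_j[\alpha_j\beta_j]$, $\E_j[\alpha_j\omega_j]$ and $\E_j[\beta_j\omega_j]$. Products of two Wiener integrals contribute deterministic numbers. No product of two $\xi$ terms occurs, since $\epsilon_j\epsilon'_j=0$. By the third property in Eq.~(\ref{eq:probe}), each mixed product contributes $\mathcal O(n^{-1/2}T^{-1/2}\ell')$. Each of the three covariances is thus
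\begin{align}
\text{a deterministic number}+\mathcal O(\sqrt{\ell'}/n).
\label{eq:cov}
\end{align}
Summing gives $\E_z[\sum\alpha_j\sum\beta_j]=c_h\,g_u\cdot g_v+\mathcal O(\sqrt{\ell'})$. Since $g_u\cdot g_v=\Gamma(u,v)(q)$, the second property follows.

For the third, write $\alpha_{<j}=\sum_{l<j}\alpha_l$, and similarly for $\beta$ and $\omega$. The martingale property gives
\begin{align}
\E_z\Big[\sum\alpha_j\sum\beta_j\sum\omega_j\Big]
=\sum_j\E_z\big[\alpha_j\beta_j\omega_j+\alpha_{<j}\beta_j\omega_j+\beta_{<j}\alpha_j\omega_j+\omega_{<j}\alpha_j\beta_j\big].
\end{align}
The first terms sum to $\mathcal O(n^{-1/2})$. In the other terms the deterministic part of Eq.~(\ref{eq:cov}) multiplies a centred variable and drops out, leaving $\mathcal O(\sqrt{\ell'})$ in total. Both contributions are $\mathcal O(\sqrt\ell)$, as are those of the remainders in $Y^u$ and $Y^v$. Multiplying by $\sqrt\ell$ gives the third property and completes the induction.

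\subsection{Averaging the measurements}

Let $u\in\B_k$ with $k\geq1$. Put $s=Nh$, $\ell'=\ell_{k-1}$ and, from now on, $n=\lfloor\lambda_k/(2p\ell')\rfloor$. If $n=0$ or $\rho_{k,i}=1$, then $\rho_{k,i}$ is bounded below and the estimate zero suffices.

Otherwise put $T=n\ell'\asymp\lambda_k$. Either block of samples has room for $pn$ consecutive probes, which we place as close as possible to time zero. Let $t_*$ be their starting time, and let $P$ be the Taylor polynomial at $t_*$. Average the probes in $p$ consecutive groups of $n$. By Eqs.~(\ref{eq:taylor2}) and (\ref{eq:split}), the average of group $l=0,\ldots,p-1$ is
\begin{align}
\frac1n\sum_{j<n}P\big(t_*+T(l+j/n)\big)+\mathcal O\big(n^{-1/2}+\sqrt{\ell'}+T^{p-1/2}\big).
\end{align}
Since $\lambda_k^{2p}\leq\tau_{k-1}$, the error is $\mathcal O((\tau_{k-1}/\lambda_k)^{1/2})$.

In the rescaled time $(t-t_*)/T$, the map from polynomials of degree less than $p$ to these $p$ averages has an inverse which is bounded uniformly in $n$. Indeed, averaging over the shifts $j/n$ is a unipotent operator with bounded coefficients, and it is followed by evaluation at $p$ fixed points. We thus recover $P^{(i)}(0)$ with error $\mathcal O(T^{-i}(\tau_{k-1}/\lambda_k)^{1/2})=\mathcal O(\rho_{k,i})$. By Eq.~(\ref{eq:taylor2}), $P^{(i)}(0)$ is within the same distance of the required derivative.

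For $k=0$ we interpolate the $p$ samples of the block nearest to time zero. Equation~(\ref{eq:taylor2}) gives the error $\mathcal O(h^{p-i-1/2})=\mathcal O(\rho_{0,i})$. This proves Lemma~\ref{lem:est}.

\section{Concealing a displacement of the hidden state}
\label{app:hide}

We prove Lemma~\ref{lem:hide}. Displacing $y^k$ changes the noise amplitude of $y^{k-1}$, which changes that of $y^{k-2}$, and so on down to the record. We cancel each of these disturbances on the time scale of its own level.

\subsection{The coupling}

Let $\nu$ be the exponent in Eq.~(\ref{eq:KS}) for the cell model, and put $\delta=h^{2\nu+7}$. Let $\theta_j(r)$ be the larger of $\delta$ and the distance from $r$ to the next point of the grid $\tau_j\mathbb Z$. For $t\geq r$ define
\begin{align}
\mathcal K_j(t,r)=\frac{(t-r)^{p-1}}{(p-1)!}\,\chi\left(\frac{t-r}{\theta_j(r)}\right).
\end{align}
This kernel and its $t$ derivatives vanish when $t-r\geq\theta_j(r)$, and $|\partial_t^i\mathcal K_j|\leq C\theta_j(r)^{p-1-i}$ for $i\leq p$.

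Given the model process $y$, set $y'=y+\gamma+w$. The correction $w$ vanishes before time $-\lambda$, and afterwards solves
\begin{align}
w^j(t)=\int_{-\lambda}^t\mathcal K_j(t,r)\,[V^j(y'_r)-V^j(y_r)]\,dW_r,\qquad 0\leq j\leq K.
\label{eq:volterra}
\end{align}
The kernels are bounded and $V$ is Lipschitz, so Picard iteration gives a unique adapted solution.

At $t=r$ the derivative $\partial_t^i\mathcal K_j$ is zero for $i<p-1$ and one for $i=p-1$. The stochastic Fubini theorem therefore shows that $Z'=(y',\dot y',\ldots,y'^{(p-1)})$ solves the model equation with the additional drift
\begin{align}
U=b(Z)-b(Z')+\gamma^{(p)}+\hat U,\qquad
\hat U^j(t)=\int_{-\lambda}^t\partial_t^p\mathcal K_j(t,r)\,[V^j(y'_r)-V^j(y_r)]\,dW_r .
\end{align}
Its initial state is $Z_{-s}+\vec\gamma(-s)$.

\subsection{The cost of the additional drift}

Let $\varepsilon=\|\gamma\|_\infty$ and
\begin{align}
Q_j=\max_{l\leq j}\,\sup_t\E\|V^l(y'_t)-V^l(y_t)\|^2 .
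\end{align}
These numbers are bounded, because $V$ is bounded. The It\^o isometry gives $\E|w^j(t)|^2\leq C\tau_j^{2p-1}Q_j$. By the triangular property (\ref{eq:tri}),
\begin{align}
Q_j\leq C\left(\varepsilon^2\,\mathbf 1_{j\geq k-1}+\tau_j^{2p-1}Q_j+\tau_{j+1}^{2p-1}Q_{j+1}\right),
\end{align}
where the last term is absent for $j=K$. For small $h$ the middle term can be absorbed on the left.

Taking $j=K$ gives $Q_j\leq Q_K\leq C\varepsilon^2$ for every $j$. For $j\leq k-2$ we use $\tau_{j+1}^{2p-1}=\tau_j/\tau_{j+1}$ to obtain $Q_j/\tau_j\leq CQ_{j+1}/\tau_{j+1}$. Combining these bounds, for every $j$,
\begin{align}
Q_j\leq C\varepsilon^2,\qquad \frac{Q_j}{\tau_j}\leq\frac{C\varepsilon^2}{\max(h,\tau_{k-1})}.
\end{align}
The integral of $1/\theta_j$ over one grid interval is at most $C\Lambda$. A second use of the It\^o isometry gives
\begin{align}
\E\int|\hat U^j|^2dt\leq CQ_j\int_{-\lambda}^0\frac{dr}{\theta_j(r)}
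\leq C\Lambda Q_j\left(1+\frac\lambda{\tau_j}\right)
\leq C\Lambda\varepsilon^2\left(1+\frac{\lambda}{\max(h,\tau_{k-1})}\right).
\end{align}
Since $b$ is bounded, the term $b(Z)-b(Z')$ contributes at most $Cs$ to $\E\int|U|^2dt$. Translating the initial density changes it by at most $C|\vec\gamma(-s)|$ in total variation. By Eq.~(\ref{eq:girsanov}) and Pinsker's inequality, the total variation distance between the path laws of $Z'$ and $Z$ is therefore bounded by the expression (\ref{eq:hide}).

\subsection{Passing to exact samples}

If $t\in\tau_j\mathbb Z$, only times $r\in[t-\delta,t]$ contribute to Eq.~(\ref{eq:volterra}) or to its first $p-1$ derivatives. At such a time $\E|\vec w^{\,j}(t)|^2\leq C\delta$. All sample times lie in $\tau_0\mathbb Z$, and time zero lies in every grid.

Let $\mathsf Y=(\mathsf D,Z_0)$, let $\mathsf Y'$ be the same vector formed from $Z'$, and let $\mathsf v=(0,\vec\gamma(0))$. By hypothesis $\gamma$ does not alter any entry of $\mathsf D$. There are at most $1/h$ sample times, so
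\begin{align}
\E|\mathsf Y'-\mathsf Y-\mathsf v|\leq C\sqrt{\delta/h}=Ch^{\nu+3}.
\label{eq:close}
\end{align}

The density $\mu$ of $\mathsf Y$ is a marginal of the joint density of $Z_{-s},Z_{-s+h},\ldots,Z_0$. That joint density is the initial density multiplied by a product of transition densities, and each variable occurs in at most two factors. Equation~(\ref{eq:KS}) and the moment bounds on $Z_t$ give $\sum_l\|\partial_l\mu\|_{L^1}\leq Ch^{-\nu-1}$.

Let $\zeta$ be an independent centred Gaussian vector with independent components of standard deviation $h^{\nu+2}$. Consider the sequence
\begin{align}
\mathsf Y+\mathsf v,\qquad\mathsf Y+\mathsf v+\zeta,\qquad\mathsf Y'+\zeta,\qquad\mathsf Y+\zeta,\qquad\mathsf Y .
\end{align}
The first and last steps change the law by at most $Ch$ in total variation, by the bound on the derivatives of $\mu$. The second changes it by at most $Ch$, by Eq.~(\ref{eq:close}). The third changes it by at most the distance between the path laws of $Z'$ and $Z$. Since $h\leq\sqrt s$, the total is bounded by the expression (\ref{eq:hide}). This proves Lemma~\ref{lem:hide}.

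\end{document}
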